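# Label Rewriting when the Label Set Grows with the Number of Examples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dekel and Shamir showed that a multilabel classifier can be improved by pruning labels, even when there are more labels than examples. They asked whether the same is possible for rules that replace one label by another, depending on which other labels are present or absent. We answer this question. Suppose that predicted and true label sets have size at most $s$. We give a polynomial-time method that competes with every list of such rules, for every distribution and any number of labels. A label on which $b$ rules act is learned once it has been seen about $b^{s/2}$ times, however rare it is. If rules can also read each other's output, the same method needs about $b^s$ occurrences. With unlimited computation, about $b$ occurrences suffice in both cases. Under standard hardness assumptions, neither exponent can be lowered in polynomial time.

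## 1 Introduction

A multiclass-multilabel classifier assigns to each instance a small subset of $k$ possible labels. When the labels come from a collaborative source, such as the categories of Wikipedia, $k$ can exceed the number of examples $m$. At this scale one typically starts from a cheap and inaccurate classifier, and then uses labeled data to repair its output.

Dekel and Shamir [8] analyzed the simplest repair, which deletes labels that cause more harm than good. Their analysis shows that a label of frequency $p$ contributes at most about $\sqrt{p/m}$ to the excess risk. If the frequencies decay like a power law with exponent above one, the total can vanish even when $k$ grows faster than $m$.

Many errors cannot be fixed in this way. A classifier may attach *Big Cats* to pages about Jaguar cars. Pruning this label also removes it from pages about lions. A better repair replaces *Big Cats* by *Car Manufacturers* when *Coventry* is predicted and *Zoos* is not. The closing question of [8] is how to learn rules of this kind, effectively and with guarantees, when labels are as numerous as examples.

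Three obstacles arise. First, the number of possible rules is a high power of $k$. Second, rules overlap and override each other, so they cannot be evaluated one at a time. Third, a rule can insert a rare label anywhere, so the false positives of that label must be controlled on the whole domain, to a precision finer than its frequency.

We overcome these obstacles with a single method. The table shows how often a label must be seen in order to compete with $b$ rules governing it. It omits logarithmic factors, and the relative accuracy is fixed.

| Type of rules | Unlimited time | Polynomial time |
|---|---|---|
| Conditions read the classifier's output | $b$ | $b^{s/2}$ |
| Conditions read the result of earlier rules | $b$ | $b^{s}$ |

Both exponents in the last column are optimal under standard assumptions. The first is already necessary for unconditional substitutions of one label for another. Adding conditions, negations and priorities to such substitutions therefore does not change the exponent, whereas letting rules read each other doubles it.

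### Related Work

Learning a sequence of rules that correct a base classifier goes back to Brill [6], who used a greedy search.

The closest work on the computational side is that of Daniely, Linial and Shalev-Shwartz [7], on halfspaces over 3-sparse vectors in dimension $n$. Building on the matrix methods of [11], they learn efficiently from $\tilde O(n^2)$ examples. They also show that $n^{1.5-\epsilon}$ examples are insufficient under a refutation hypothesis. Our first lower bound adapts their idea, and our second follows the cryptographic approach of Kearns and Valiant [13].

Barak and Moitra [4] used the refutation of XOR formulas to bound the Rademacher complexity of a tensor relaxation (see also [10]). Refutation for arbitrary clause structure is due to Abascal, Guruswami and Kothari [1]. Our Lemma 4 combines the Cauchy–Schwarz and decomposition arguments of that literature with the degree reweighting of Hsieh, Kothari and Mohanty [12]. Our Lemma 5 passes from Rademacher complexity to uniform covers, as in [16].

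These tools do not directly give our result. Assigning a variable to each subset of predicted labels produces tensors of order $2^s-1$. For $s\ge3$, the resulting exponent $(2^s-1)/2$ is worse than the exponent $s$ of a lookup table. Our main structural contribution is a decomposition of any rule list into products of only three sparse factors. We then obtain a bound in terms of the number of rules and the frequency of each label, with no dependence on $k$.

## 2 Setting and Notation

We use the setting of [8], with label vectors written as subsets of $[k]$. Fix constants $s,q\ge2$ and $\gamma\in(0,1)$. An example $(\mathbf x,y)$ is drawn from an unknown distribution $\mathcal D$, and a fixed classifier predicts $A=h(\mathbf x)$. Both $A$ and $y$ have at most $s$ elements. The loss of predicting $\hat y$ is
$$\frac1s\Big((1-\gamma)|y\setminus\hat y|+\gamma|\hat y\setminus y|\Big).$$
A *transformation* $\varphi$ maps $A$ to a possibly random set of labels. Its risk $R_\varphi$ is its expected loss, and $R_0$ is the risk of the identity. Since rules can insert labels, we do not cap the size of $\varphi(A)$. If $R_\varphi\le R_0$, its expected size is at most $s+s/\gamma$.

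The *frequency* of label $j$ is $p_j=\Pr(j\in A\cup y)$. Note that $\sum_jp_j\le2s$.

A *rule* consists of a condition and an action. The condition is a pair of label sets $(P,Q)$ with $|P|+|Q|\le q$. It holds on any set that contains $P$ and is disjoint from $Q$. The action removes a label $D$ and then inserts a label $E$, and either of these may be blank. We say that the rule *acts on* $D$ and $E$.

A *rule list* $L$ starts with the working set $A$, visits its rules in order, and executes each action whose condition holds. We distinguish two types of lists, and define the *load* $b_j$ of label $j$ for each.

- In a **direct** list, conditions are tested on $A$. The load $b_j$ is the number of rules that act on $j$.
- In a **chained** list, conditions are tested on the current working set. The load $b_j$ counts the rules that can influence $j$. These are the rules acting on $j$ and, recursively, those acting on a label in the condition of a rule already counted.

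Pruning corresponds to a direct list with all $b_j\le1$.

Let $\varphi_j(A)$ be the probability that $j\in\varphi(A)$, and define $L_j(A)$ likewise. Put $\mathrm{id}_j(A)=\mathbb 1(j\in A)$. The next lemma is immediate from the definitions.

**Lemma 1.** *For a $[0,1]$-valued function $f$, let*
$$R_j(f)=\mathbb E\big[(1-\gamma)\mathbb 1(j\in y)+(\gamma-\mathbb 1(j\in y))f(A)\big].$$
*The quantity inside the expectation lies in $[0,1]$. Moreover, $R_\varphi=\frac1s\sum_jR_j(\varphi_j)$, and both $R_j(0)$ and $R_j(\mathrm{id}_j)$ are at most $p_j$.*

## 3 The Rewriting Method

We optimize over a convex class that contains the functions $L_j$. Write $A$ as an increasing tuple, padded with zeros to length $s$. For $I\subseteq[s]$, let $A_I$ be the subtuple in the positions $I$.

Let $n$ be a power of 4, and put $B=n^{s/2}$. A *shape* $\sigma$ consists of three sets $I_1,I_2,I_3\subseteq[s]$ and a number $Z\in\{1,n,\ldots,n^{\lfloor s/2\rfloor}\}$. Let $\alpha,\beta,\kappa$ range over tuples on $I_1,I_2,I_3$ respectively, regarded as three disjoint index sets. Write $\alpha\sim\beta$ if they agree on $I_1\cap I_2\cap I_3$.

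Consider vectors $v_\alpha,v_\beta,v_\kappa,v_{\alpha\beta},v_{\alpha\kappa},v_{\beta\kappa}$ of Euclidean norm at most one that satisfy, for all indices,
$$\langle v_{\alpha\beta},v_\kappa\rangle=\langle v_{\alpha\kappa},v_\beta\rangle=\langle v_{\beta\kappa},v_\alpha\rangle,\qquad
\langle v_{\alpha\beta},v_{\alpha'\beta'}\rangle=\langle v_{\alpha\beta'},v_{\alpha'\beta}\rangle,\tag{1}$$
$$\sum_\alpha\|v_\alpha\|^2\le B,\quad\sum_\beta\|v_\beta\|^2\le B,\quad\sum_\kappa\|v_\kappa\|^2\le Z,\quad\sum_{\alpha\sim\beta}\|v_{\alpha\beta}\|^2\le\frac{B^2}Z.\tag{2}$$
Each such system defines a function $A\mapsto\langle v_{\alpha\beta},v_\kappa\rangle$, where $(\alpha,\beta,\kappa)=(A_{I_1},A_{I_2},A_{I_3})$. These functions form a convex class $\mathcal F_{n,\sigma}$ that contains zero. Define
$$\mathcal F_n=\Big\{\Lambda\sum_\sigma f_\sigma:\ f_\sigma\in\mathcal F_{n,\sigma}\Big\},\qquad\Lambda=(C_1\log_2(2n))^{C_1},$$
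where $C_1$ is a sufficiently large integer depending only on $s$ and $q$.

The method receives two independent samples of $m$ examples each. If label $j$ does not occur in the first sample, it sets $\varphi_j=\mathrm{id}_j$. Otherwise it performs three steps.

1. **Fit.** For each power of four $n\le m$, find $f\in\mathcal F_n$ that minimizes, to within $1/m$, the average over the first sample of
$$(1-\gamma)\mathbb 1(j\in y)(1-f(A))_++\gamma\mathbb 1(j\notin y)f(A)_+.$$
Let $\bar f$ be $f$ clipped to $[0,1]$.
2. **Shift.** For each such $\bar f$ and each power of two $\delta\in[1/m,1]$, form the candidate $(\bar f-\delta)_+$.
3. **Validate.** Let $\tilde R_j$ be the empirical version of $R_j$ on the second sample, and let $g$ be the candidate minimizing it. Put $\eta=2\sqrt{\log m/m}$. Set $\varphi_j=g$ if $\tilde R_j(g)^{1/2}<\tilde R_j(\mathrm{id}_j)^{1/2}-2\eta$, and set $\varphi_j=\mathrm{id}_j$ otherwise.

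The final transformation outputs each label $j$ with probability $\varphi_j(A)$.

In Step 1, we can set to zero every vector whose index involves a tuple not seen in the sample. This preserves (1), (2) and the objective. What remains is a semidefinite program in $O(m^2)$ vectors. It is bounded, and a small multiple of the identity is a strictly feasible Gram matrix. The ellipsoid method therefore solves it in time polynomial in $m$, with an exponent that does not depend on $s$ or $q$. The only role of $k$ is in the length of the label names.

## 4 Theoretical Analysis

Our main theorem compares the method with all rule lists at once. The method is told neither the loads nor the type of the list.

**Theorem 1.** *There are constants $C,m_0$, depending only on $s$ and $q$, such that the following holds for all $k,\mathcal D,h$ and all $m\ge m_0$. With probability at least $1-1/m$, the learned transformation satisfies, for every rule list $L$,*
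$$R_\varphi\le R_L+\frac1s\sum_{j=1}^k\min\left\{p_j,\ (\log m)^C\sqrt{\frac{p_j\,b_j^{\theta}}m}\right\}.\tag{3}$$
*Here $\theta=s/2$ if $L$ is direct, and $\theta=s$ if $L$ is chained. A variant with unrestricted running time achieves $\theta=1$ for both types.*

The proof is in the appendix. The idea is to expand a rule list into products with one factor for each subset of $A$. If two positions of $A$ occur in a common factor, they take only $O(b_j)$ joint values on the support of the product, which costs $\sqrt{b_j}$ per position. After a maximal matching of such positions is fixed, the remaining positions no longer share any factor. A spectral argument handles them at the same cost. Finally, the shift in Step 2 suppresses small spurious probabilities, which would otherwise overwhelm a rare label.

Taking $L$ to be empty shows that $R_\varphi\le R_0$ with high probability, for every distribution. Taking $L$ to be a pruning rule gives a bound of the same form as Thm. 3 of [8], up to logarithms and our larger notion of frequency. The following corollary addresses the question of [8]. The notation $\tilde O$ hides powers of $\log m$.

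**Corollary 1.** *On the event of Thm. 1, the following hold for every $k$.*

1. *Every direct list with $\rho$ rules satisfies $R_\varphi\le R_L+\tilde O\big(\sqrt{\rho^{s/2}/m}\big)$.*
2. *Suppose that the sorted frequencies satisfy $p_j=O(j^{-r})$ with $r>1$. Then every list whose loads are at most $b$ satisfies*
$$R_\varphi\le R_L+\tilde O\Big((b^\theta/m)^{\min\{1-1/r,\ 1/2\}}\Big).$$

Part 1 follows from Cauchy–Schwarz, because $\sum_jp_j\le2s$ and $\sum_jb_j^{s/2}\le(2\rho)^{s/2}$. For part 2, use the second term of the minimum when $j\le(m/b^\theta)^{1/r}$, and the first term otherwise.

Under such a power law, each label can thus have $m^{2/s-\epsilon}$ direct rules of its own, and the excess risk still vanishes. The number of labels, and hence of rules, can be arbitrarily larger than $m$.

We now show that the exponents cannot be improved. We use two standard assumptions.

**Assumption A (noisy XOR).** Let $s\ge3$ and $\epsilon>0$, and let $x\in\{\pm1\}^n$ be hidden and uniform. An equation consists of $s$ distinct random indices and the product of the corresponding entries of $x$, flipped with probability $1/4$. No polynomial-time algorithm distinguishes, with constant advantage, $n^{s/2-\epsilon}$ such equations from equations whose signs are independent and uniform.

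This is a form of the sparse parity-with-noise assumption [2]. Feldman, Perkins and Vempala [9] prove the corresponding threshold for statistical algorithms.

**Assumption B.** There is a pseudorandom function family that is computable in $\mathrm{NC}^1$ for each fixed key.

This follows, for instance, from the decisional Diffie–Hellman assumption [15].

Call a learner *efficient* if it runs in polynomial time and returns a possibly randomized transformation that can be evaluated in polynomial time.

**Theorem 2.** *Fix any $r\ge0$ and any $C$. In each of the following cases, no efficient learner guarantees (3) with probability $2/3$, even for distributions with $p_j=O(j^{-r})$.*

1. *Assumption A holds, $s\ge3$, $\theta<s/2$, and the lists are direct. This remains true if every rule has the form "if $D$ appears, replace it by $E$".*
2. *Assumption B holds, $\theta<s$, and the lists are chained. This remains true if every condition consists of at most two labels and no negations.*

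For $r=0$, the proof shows that an efficient learner suffers constant excess risk at sample sizes where the excess in (3) would vanish. The difficulty is concentrated in a single label with a high load. This agrees with Thm. 1, according to which a long list is easy to learn if its rules are spread over many labels.

## 5 Conclusions

Conditional rewriting rules can be learned in polynomial time when labels outnumber examples. Up to logarithms, the guarantee is that of pruning, with the sample size for label $j$ divided by $b_j^{s/2}$ or $b_j^s$. Under standard assumptions, these powers are the exact cost of computational efficiency.

The results are theoretical. The semidefinite programs are large, and the power of the logarithm grows quickly with $s$ and $q$. The method also returns a randomized transformation rather than a readable list. It would be useful to remove the logarithms, and to find conditions under which a greedy search achieves similar guarantees.

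## A Technical Proofs

Implicit constants may depend on $s$ and $q$. The symbols $\xi_i$ denote independent uniform signs.

### A.1 Rule lists belong to the relaxation

Let $\mathcal P$ be a nonempty family of label sets that is closed under taking subsets. Identify each member with its increasing tuple. A *monomial* is a function
$$g(A)=\prod_{I\subseteq[s]}g_I(A_I),$$
where each $g_I$ takes values in $\{0,\pm1\}$ and is either identically one or supported on $\mathcal P$. Monomials are closed under products and negation.

Let $\|f\|_*$ be the least total absolute value of the coefficients in an expansion of $f$ into monomials. This quantity is subadditive and submultiplicative.

**Lemma 2.** *If $L$ is direct and $n\ge2^q(b_j+1)$, then $\|L_j\|_*\le\Lambda$ for some family $\mathcal P$ of size at most $n$.*

*Proof.* Keep only the rules that act on $j$. Give a rule the verdict 1 if it inserts $j$, and 0 otherwise. Prepend a rule with condition $(\{j\},\emptyset)$ and verdict 1. Then $L_j(A)$ is the verdict of the last rule that holds on $A$, or 0 if none holds. Let $\mathcal P$ consist of all subsets of the sets $P\cup Q$ of these rules. It has at most $n$ members.

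We first discard redundant rules, by a search-tree argument in the style of [14]. Fix $P$. For a set $W$, let $r(W)$ be the last rule with positive part $P$ whose negative part misses $W$, if one exists. Build a tree of depth at most $s$ with root $\emptyset$. The children of $W$ are the sets $W\cup\{a\}$, for $a$ in the negative part of $r(W)$.

Given $A\supseteq P$, descend from the root through subsets of $A$ for as long as possible, ending at $W$. If $r(W)$ exists, its negative part misses $A$, so it is the last rule with positive part $P$ that holds on $A$. Otherwise no such rule holds. Hence we need only the rules $r(W)$ in the tree, and there are at most $(q+1)^s$ of them for each $P$.

A *field* is a map $\mathcal P\to\{0,\ldots,n\}$, extended by zero to all other tuples. Use one field to give the singletons in $\mathcal P$ distinct nonzero identifiers. Use $O(1)$ further fields to store the retained rules at each $P$. For each rule we store its position in the list, its verdict, and the identifiers of the labels in its negative part. Zeros mark unused entries.

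Whether a rule stored at $A_I$ holds on $A$ is decided by comparing identifiers. The last rule that holds is found by comparing positions. Thus $L_j(A)$ is a Boolean function of $O(1)$ tests of the forms $u(A_I)=u'(A_{I'})$ and $u(A_I)>u'(A_{I'})$, where $u,u'$ are fields.

For a uniformly random $\chi:\{0,\ldots,n\}\to\{\pm1\}$, we have
$$\mathbb 1\big(u(A_I)=u'(A_{I'})\big)=\mathbb E_\chi\big[\chi(u(A_I))\,\chi(u'(A_{I'}))\big].$$
Each factor on the right is $\chi(0)$ plus twice a monomial. An equality test therefore has norm at most 9.

A comparison is a sum over at most $\log_2(2n)$ binary digits. Each term tests that the higher digits agree, that the current digit of $u$ is 1, and that the current digit of $u'$ is 0. Each term has norm at most $9\cdot1\cdot2$.

Finally, a Boolean function of $O(1)$ tests is a sum of $O(1)$ products of tests and their complements. This gives the claim for large enough $C_1$. □

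**Lemma 3.** *If $|\mathcal P|\le n$, then every monomial lies in $\mathcal F_{n,\sigma}$ for some shape $\sigma$.*

*Proof.* Suppose that $g(A)=f_1(A_{I_1})f_2(A_{I_2})f_3(A_{I_3})$, with all factors in $[-1,1]$. The one-dimensional vectors $v_\alpha=f_1(\alpha)$, $v_{\alpha\beta}=f_1(\alpha)f_2(\beta)$, and so on, satisfy (1). To verify (2), it suffices to bound the numbers of nonzero terms. In particular, taking $I_3=\emptyset$ and $Z=1$ handles any product of one or two factors, each with support of size at most $B$.

Call $I\subseteq[s]$ a *face* if it is contained in some $I'$ with $g_{I'}\not\equiv1$. Since $\mathcal P$ is closed under subsets, $g(A)\ne0$ implies $A_I\in\mathcal P$ for every face $I$. We may therefore multiply any group of factors by the indicators of these events without changing $g$. Consequently, if $J$ is a union of $d$ faces, a group of factors within $J$ can be taken to be a function of $A_J$ with support of size at most $n^d$.

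Choose a maximal family of disjoint two-element faces. Let $\mu$ be their number and $S$ their union. Let $T$ be the set of positions outside $S$ that lie in a face, and put $t=|T|$. Then $2\mu+t\le s$. By maximality, no face contains two elements of $T$.

*Case 1: $t$ is even.* Split $T$ into equal parts $T_1,T_2$. Every nontrivial factor lies within $S\cup T_1$ or within $S\cup T_2$. This gives two factors with supports of size at most $n^{\mu+t/2}\le B$.

*Case 2: $t\ge3$ is odd.* Split $T$ into parts $T_1,T_2$ of size $(t-1)/2$ and a singleton $T_3$. Group the factors according to the sets $I_l=S\cup T_l$, whose common intersection is $S$. The first two supports have size at most $B$, and the third has size at most $Z=n^{\mu+1}$. This choice of $Z$ is allowed because $2\mu+3\le s$. A pair $\alpha\sim\beta$ is a tuple on $S\cup T_1\cup T_2$. Hence at most $n^{\mu+t-1}\le B^2/Z$ such pairs have a nonzero product.

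*Case 3: $t=1$.* Write $T=\{w\}$. If $\mu=0$, there is a single factor with support of size at most $n\le B$. Otherwise, let $\{i,i'\}$ be one of the chosen faces, and put $S'=S\setminus\{i,i'\}$.

Suppose that $\{i,w\}$ and $\{i',w\}$ are both faces. Three binary relations of size at most $n$ have at most $n^{3/2}$ triangles, since the trace of a product of three matrices is at most the product of their Frobenius norms. The whole monomial, as a function of $A_{S\cup\{w\}}$, then has support of size at most $n^{\mu-1}n^{3/2}\le B$.

Otherwise, assume without loss of generality that $\{i',w\}$ is not a face. Let $J=\{i,w\}$ if this set is a face, and $J=\{w\}$ if it is not. Every nontrivial factor lies within $S$ or within $S'\cup J$. Both sets are unions of $\mu$ faces, so we obtain two factors with supports of size at most $n^\mu\le B$. □

Each $\mathcal F_{n,\sigma}$ is convex and contains zero. Lemmas 2 and 3 therefore give
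$$L_j\in\mathcal F_n\quad\text{if $L$ is direct and }n\ge2^q(b_j+1).\tag{4}$$

Now let $L$ be chained. Let $V$ consist of $j$ and the labels in the conditions of the rules counted by $b_j$. Every rule acting on $V$ has its condition in $V$, so $L_j(A)$ depends only on $A\cap V$.

Möbius inversion gives $L_j(A)=\sum_{W\subseteq A\cap V}\lambda_W$ with $|\lambda_W|\le2^s$. Group the terms by the positions that $W$ occupies in $A$. This expresses $L_j$ as a sum of $2^s$ functions of subtuples, each bounded by $2^s$ and with support of size at most $|V|^s$. By the first paragraph of the proof of Lemma 3, and since we may assume $\Lambda\ge4^s$,
$$L_j\in\mathcal F_n\quad\text{if $L$ is chained and }n\ge(qb_j+1)^2.\tag{5}$$

### A.2 Complexity of the relaxation

We use two matrix inequalities. Let $X=\sum_iX_i$ be a sum of independent mean-zero $d_1\times d_2$ matrices. Put $d=d_1+d_2$ and $\nu=\max\{\|\mathbb EXX^\top\|,\|\mathbb EX^\top X\|\}$. By [18],
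$$\mathbb E\|X\|=O\Big(\sqrt{\nu\log d}+\big(\mathbb E\max_i\|X_i\|^2\big)^{1/2}\log d\Big).\tag{6}$$
If each $X_i$ is a fixed matrix multiplied by $\xi_i$, then by [17],
$$\Pr(\|X\|^2\ge t)\le d\,e^{-t/(2\nu)}.\tag{7}$$
We also use a form of Cauchy–Schwarz. For positive diagonal matrices $\Gamma,\Gamma'$ and any vectors $u_a,u'_b$,
$$\sum_{a,b}M_{ab}\langle u_a,u'_b\rangle\le\|\Gamma^{-1/2}M\Gamma'^{-1/2}\|\Big(\sum_a\Gamma_a\|u_a\|^2\Big)^{1/2}\Big(\sum_b\Gamma'_b\|u'_b\|^2\Big)^{1/2}.\tag{8}$$

**Lemma 4.** *For every shape $\sigma$ and every sequence of predicted sets $A^1,\ldots,A^N$,*
$$\mathbb E\sup_{f\in\mathcal F_{n,\sigma}}\sum_{i=1}^N\xi_if(A^i)=O\big(\sqrt{NB}\,\log(2N)\big).$$

*Proof.* Since $|f|\le1$, we may assume $B\le N$. Put $\Delta=N/B$ and $\lambda=\log(2N)$.

First consider a sum $\sum_i\xi_i\langle u_{a_i},u'_{b_i}\rangle$ of at most $N$ terms. Suppose that the vectors have norm at most one, and that each of the two families has total squared norm at most $B$. Let $\Gamma_a$ be $\Delta$ plus the number of occurrences of $a$, and define $\Gamma'_b$ likewise. Both weighted sums in (8) are then at most $2N$. The normalized random matrix has $\nu\le1/\Delta$, and its summands have norm at most $1/\Delta$. By (6), the expected supremum of such a sum is $O(N\lambda/\sqrt\Delta)=O(\lambda\sqrt{NB})$.

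Let $(\alpha_i,\beta_i,\kappa_i)$ be the subtuples of $A^i$. At most $B$ pairs $(\alpha,\kappa)$ occur more than $\Delta$ times. For the indices $i$ with such a pair, write $f(A^i)=\langle v_{\alpha_i\kappa_i},v_{\beta_i}\rangle$ and apply the previous paragraph. Treat in the same way the remaining indices whose pair $(\beta_i,\kappa_i)$ occurs more than $\Delta$ times.

Partition the indices that are left into groups $G_\kappa$ according to $\kappa_i$, and put $\omega_\kappa=|G_\kappa|+N/Z$. Then $\sum_\kappa\omega_\kappa\|v_\kappa\|^2\le2N$ and $\sum_\kappa|G_\kappa|/\omega_\kappa\le Z$. Cauchy–Schwarz and the second identity in (1) give
$$\Big(\sum_\kappa\sum_{i\in G_\kappa}\xi_if(A^i)\Big)^2\le2N\Big(Z+\sum_\kappa\frac1{\omega_\kappa}\sum_{\substack{i,i'\in G_\kappa\\i\ne i'}}\xi_i\xi_{i'}\langle v_{\alpha_i\beta_{i'}},v_{\alpha_{i'}\beta_i}\rangle\Big).\tag{9}$$
The inner sum is the quadratic form of the symmetric matrix
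$$M_\kappa=\sum_{i\ne i'\in G_\kappa}\xi_i\xi_{i'}\,e_{(\alpha_i,\beta_{i'})}e_{(\alpha_{i'},\beta_i)}^\top,$$
where the $e$'s are standard basis vectors. At most $N^2$ row indices occur in these matrices. Each satisfies $\alpha\sim\beta$, because both tuples agree with the same $\kappa$ on $I_1\cap I_2\cap I_3$.

The matrices $M_\kappa$ are independent and have mean zero. Let $D_\kappa$ be the diagonal matrix that counts the summands of $M_\kappa$ in each row. The products $\xi_i\xi_{i'}$ with $i<i'$ are orthonormal, so $\mathbb EM_\kappa^2\preceq2D_\kappa$. Define
$$\Gamma=\sum_\kappa\frac{D_\kappa}{\omega_\kappa}+\frac{NZ}{B^2}\,\mathrm{Id},\qquad X_\kappa=\frac1{\omega_\kappa}\Gamma^{-1/2}M_\kappa\Gamma^{-1/2}.$$
By (2),
$$\sum_{(\alpha,\beta)}\Gamma_{(\alpha,\beta)}\|v_{\alpha\beta}\|^2\le\sum_\kappa\frac{|G_\kappa|^2}{\omega_\kappa}+N\le2N.$$
Moreover, $\|\Gamma^{-1}\|/\omega_\kappa\le\Delta^{-2}$. It follows that
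$$\sum_\kappa\mathbb EX_\kappa^2\preceq2\Delta^{-2}\,\mathrm{Id},\qquad\|X_\kappa\|\le\Delta^{-2}\|M_\kappa\|.$$

To bound $\|M_\kappa\|$, let $T_\kappa=\sum_{i\in G_\kappa}\xi_ie_{\alpha_i}e_{\beta_i}^\top$. Adding the terms with $i=i'$ to $M_\kappa$ gives $T_\kappa\otimes T_\kappa^\top$, up to a permutation of the columns. The added terms form a diagonal matrix with entries at most $\Delta$. Hence $\|M_\kappa\|\le\|T_\kappa\|^2+\Delta$.

Every row and column of $T_\kappa$ has at most $\Delta$ summands. By (7) and a union bound over $\kappa$, we get $(\mathbb E\max_\kappa\|M_\kappa\|^2)^{1/2}=O(\Delta\lambda)$. Now (6) yields $\mathbb E\|\sum_\kappa X_\kappa\|=O(\lambda^2/\Delta)$.

By (8), the expected supremum of (9) is $O(NZ+N^2\lambda^2/\Delta)=O(NB\lambda^2)$. Jensen's inequality completes the proof. □

### A.3 Rare labels

Let $\hat R_j$ be the empirical version of $R_j$ on the first sample.

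**Lemma 5.** *Let $\mathcal G$ be a class of $[0,1]$-valued functions, and let $H\ge1$. Suppose that $\mathbb E\sup_{f\in\mathcal G}\sum_{i\le N}\xi_if(A^i)\le\sqrt{HN}$ for every sequence of length $N\le2m$. Fix $j$ and $\delta\in[1/m,1]$. With probability $1-O(m^{-4})$, every $f\in\mathcal G$ satisfies*
$$R_j\big((f-\delta)_+\big)\le\hat R_j(f)+O\Big(\delta p_j+\frac{H\log^4m}{\delta m}\Big).$$

*Proof.* For an example $z=(A,y)$, put
$$c(z)=\gamma-\mathbb 1(j\in y),\qquad\phi_f=c\,(f-\delta)_+,\qquad\psi_f=|c|\min\{f,\delta\}.$$
Pointwise, $\phi_f+\psi_f\le cf+2\delta\,\mathbb 1(j\in y)$. By Bernstein's inequality, with probability $1-O(m^{-4})$, the empirical frequency of $j\in y$ is within $O(\delta p_j+\log m/(\delta m))$ of its mean. It therefore suffices to show that
$$W=\sup_{f\in\mathcal G}\Big(m\,\mathbb E\phi_f-\sum_{i=1}^m(\phi_f+\psi_f)(z_i)\Big)=O\Big(\frac{H\log^4m}\delta\Big)$$
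with the required probability.

Draw an independent sample $z'_1,\ldots,z'_m$, and let
$$U=\sup_{f\in\mathcal G}\sum_i\big(\phi_f(z'_i)-\phi_f(z_i)-\psi_f(z_i)\big).$$
Then $W\le\mathbb E[U\mid z_1,\ldots,z_m]$. Condition on the unordered pairs $\{z_i,z'_i\}$, whose orientations are independent and uniform. For any fixed function $\chi$ on these $2m$ points, Hoeffding's inequality shows that, with probability at least $1-e^{-t}$,
$$\sum_i\big(\chi(z'_i)-\chi(z_i)\big)\le2\|\chi\|_2\sqrt t.\tag{10}$$

We use the covering theorem of [3]. It states that a $[0,1]$-valued class on $2m$ points, with fat-shattering dimension $d$ at margin $\epsilon/4$, has a uniform $\epsilon$-cover of size $\exp(O((d+1)\log^2(4m/\epsilon)))$. Shattering $d$ points at this margin forces $d\epsilon/4\le\sqrt{Hd}$. Hence $d\le16H/\epsilon^2$.

Shift these covers downwards. For $0\le l\le\lceil\log_2(4m)\rceil$, we obtain sets $\mathcal C_l$ with $\log|\mathcal C_l|=O(4^lH\log^2m)$, such that each $f$ has an approximation $f_l\in\mathcal C_l$ with
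$$f-2^{-l}\le f_l\le f.$$
We take $\mathcal C_0=\{0\}$.

Apply (10) to all functions $\phi_g-\phi_{g'}$ and $|c|\,\mathbb 1(g>\delta/2)$, where $g\in\mathcal C_l$ and $g'\in\mathcal C_{l-1}$. Use $t=t_l$, a sufficiently large constant times $4^lH\log^2m$. With probability at least $1-m^{-6}$, all these inequalities hold. Assume that they do.

Fix $f$, and let $\tau$ be the sum of $|c|\,\mathbb 1(f>\delta)$ over the $2m$ points. Because the approximations lie below $f$,
$$|\phi_{f_l}-\phi_{f_{l-1}}|\le2^{1-l}|c|\,\mathbb 1(f>\delta).$$
Sum (10) over $l$. The error of the finest approximation contributes at most one, so
$$\sum_i\big(\phi_f(z'_i)-\phi_f(z_i)\big)\le O\big(\sqrt{H\tau}\log^2m\big)+1.$$

Next choose $l$ with $\delta/4<2^{-l}\le\delta/2$, and put $\chi=|c|\,\mathbb 1(f_l>\delta/2)$. Its sum $\tau'$ over the $2m$ points is at least $\tau$, and $\psi_f\ge\delta\chi/2$. By (10),
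$$\sum_i\chi(z_i)\ge\frac{\tau'}2-\sqrt{\tau't_l}\ge\frac\tau4-t_l.$$
Thus $\sum_i\psi_f(z_i)\ge\delta\tau/8-O(H\log^2m/\delta)$.

Subtracting the two bounds and maximizing over $\tau\ge0$ shows that $U\le u$, for a deterministic $u=O(H\log^4m/\delta)$. Since $U\le2m$ always, Jensen's inequality gives
$$\mathbb E(W-u)_+\le\mathbb E(U-u)_+\le2m^{-5}.$$
By Markov's inequality, $\Pr(W>u+1)\le2m^{-5}$. □

### A.4 Proof of Thm. 1

Let $\bar X$ be an average of $m$ i.i.d. variables in $[0,1]$ with mean $\mu$. Hoeffding's relative-entropy bound, together with $\mathrm{kl}(a\|\mu)\ge(\sqrt a-\sqrt\mu)^2$, gives
$$\Pr\big(|\sqrt{\bar X}-\sqrt\mu|>\eta\big)\le2m^{-4}.\tag{11}$$

Condition on the first sample. Apply (11) to every candidate and to $\mathrm{id}_j$, for each of the at most $2sm$ labels that the method processes. When all these bounds hold, Step 3 guarantees
$$R_j(\varphi_j)\le R_j(\mathrm{id}_j)\le p_j\tag{12}$$
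for every label. It also guarantees $R_j(\varphi_j)^{1/2}\le R_j(g)^{1/2}+4\eta$ for every candidate $g$. Together with (12), this implies
$$R_j(\varphi_j)\le R_j(g)+8\eta\sqrt{p_j}.\tag{13}$$

By Lemma 4 and the contraction principle, the clipped version of $\mathcal F_n$ satisfies the hypothesis of Lemma 5 with $H=O(\Lambda^2n^{s/2}\log^2m)$. Let $f^*_{j,n}$ minimize $R_j$ over the $\{0,1\}$-valued functions in $\mathcal F_n$. Since $0\in\mathcal F_n$, we have $R_j(f^*_{j,n})\le p_j$.

There are $O(m)$ labels with $p_j\ge\eta^2$. For each of them, and for all $n$ and $\delta$ used by the method, we require the following of the first sample:

- The label occurs in it.
- The conclusion of Lemma 5 holds.
- The deviation in (11) for the loss of $f^*_{j,n}$ is at most $\eta$.

Together with the validation bounds, these are $O(m\log^2m)$ events, each failing with probability $O(m^{-4})$. For $m\ge m_0$, they all hold with probability at least $1-1/m$. None of them refers to a particular list.

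Now fix $L$ and $j$. If $b_j=0$, then $L_j=\mathrm{id}_j$, and (12) gives $R_j(\varphi_j)\le R_j(L_j)$. In all cases, (12) bounds the difference by $p_j$. We may therefore assume
$$b_j\ge1\qquad\text{and}\qquad mp_j\ge(\log m)^{2C}b_j^\theta.$$
By (4) or (5), there is a power of four $n$ with $L_j\in\mathcal F_n$ and $n^{s/2}=O(b_j^\theta)$. For large enough $C$, we have $n\le m$, $p_j\ge\eta^2$, and $H\log^4m\le mp_j$. Hence the method uses some $\delta$ within a factor of two of $\sqrt{H\log^4m/(mp_j)}$.

The objective of Step 1 is at least $\hat R_j(\bar f)$, and it equals $\hat R_j$ on $\{0,1\}$-valued functions. The fitted function therefore satisfies
$$\hat R_j(\bar f)\le\hat R_j(f^*_{j,n})+\frac1m\le R_j(L_j)+2\eta\sqrt{p_j}+\eta^2+\frac1m.$$
Lemma 5 and (13) now give
$$R_j(\varphi_j)\le R_j(L_j)+O\Big(\sqrt{p_jH\log^4m/m}\Big).$$
Since $H\le b_j^\theta(\log m)^{O(1)}$, summing over $j$ and applying Lemma 1 proves (3).

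For the variant with unrestricted time, replace $\mathcal F_n$ by the functions $L_j$ of lists, of either type, with at most $n$ rules. Deleting the rules not counted by $b_j$ leaves $L_j$ unchanged, so $L_j$ belongs to this class whenever $n\ge b_j$.

On any $N\le2m$ inputs, the labels other than $j$ that do not occur in the inputs can be renamed into a fixed set of $O(n)$ labels. For $n\le m$, the class thus has $m^{O(n)}$ restrictions to these inputs. The maximal inequality for a finite class gives $H=O(n\log m)$, and the same proof yields $\theta=1$. □

### A.5 Proof of Thm. 2

Both parts use the same reduction. We may assume $\theta\ge1$.

**The reduction.** A *source* generates pairs $(A,t)$, where $A$ is a set of $s$ labels from a pool of $O(n)$ input labels, and $t\in\{\pm1\}$. Let $E$ be an additional label, and put $p=n^{-\lceil r\rceil}$. We generate an example as follows.

- With probability $1-p$, both $A$ and $y$ are empty.
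- Otherwise, draw $(A,t)$ from the source. Set $y=\{E\}$ with probability $\gamma-\gamma(1-\gamma)t$, and $y=\emptyset$ with the remaining probability.

The instance is $A$ itself, and $h$ is the identity. Only $O(n)$ labels have positive frequency, and each frequency is at most $p$. Hence $p_j=O(j^{-r})$ after sorting.

In each part, we construct a structured source and a list $L$ with three properties:

- The list outputs no label other than $E$, and it outputs nothing on the empty set.
- Every input label has load one.
- Under the source, $\mathbb E[t(2L_E(A)-1)]\le-2^{-s}$.

By Lemma 1 and the first property, every transformation $\varphi$ satisfies
$$p\,\gamma(1-\gamma)\,\mathbb E\big[t(\varphi_E(A)-L_E(A))\big]\le s(R_\varphi-R_L).$$

Choose $\theta'>1$ such that $b_E^\theta\le n^{\theta'-\Omega(1)}$, and take $m=\lceil n^{\theta'}/p\rceil$. The excess term in (3) is then
$$\tilde O\Big(\sqrt{p\,b_E^\theta/m}+\sqrt{pn/m}\Big)=o(p).$$
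A learner that guarantees (3) therefore achieves, with probability at least $2/3$,
$$\mathbb E[t(2\varphi_E(A)-1)]\le-2^{-s}+o(1).$$
With probability $1-o(1)$, its samples use at most $4n^{\theta'}$ pairs from the source.

Estimate this correlation by running the learned transformation on $\lceil\log n\rceil$ further pairs. Accept if the estimate is below $-2^{-s-1}$. This test runs in time polynomial in $n$, and it accepts the structured source with probability at least $2/3-o(1)$. If the signs of the test pairs are uniform and independent of everything else, it accepts with probability $o(1)$.

**Part 1.** The input labels are the pairs $(i,a)\in[n]\times\{\pm1\}$. Given an equation with indices $i_1,\ldots,i_s$ and sign $t_0$, draw uniform signs $a_1,\ldots,a_s$, and set
$$A=\{(i_l,a_l):l\le s\},\qquad t=t_0\prod_la_l.$$
The list replaces $(i,a)$ by $E$ if $ax_i=-1$, and by blank otherwise. Thus $b_E=n$.

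For planted equations, the signs $a_lx_{i_l}$ are independent and uniform, and the conditional mean of $t$ is half their product. The list fails to output $E$ exactly when all these signs are positive. Hence $\mathbb E[t(2L_E(A)-1)]=-2^{-s}$.

For random equations, the signs $t$ are independent and uniform. Taking $\theta<\theta'<s/2$ contradicts Assumption A.

**Part 2.** Let $F$ be a $\pm1$-valued function from the family in Assumption B, with security parameter and input length $\lambda$. By Barrington's theorem [5], $F$ is computed by a branching program of width 5 and length $T=\mathrm{poly}(\lambda)$. Each step of the program reads one input bit.

Choose $\epsilon>0$ and $\theta'$ with $\theta(1+\epsilon)<\theta'<s$. Let $n$ be a power of two, polynomial in $\lambda$, such that $T\le n^\epsilon$.

The input labels are the pairs $(l,i)\in[s]\times[n]$. Draw $i_1,\ldots,i_s$ uniformly, and set
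$$A=\{(l,i_l):l\le s\},\qquad t=F(i_1,\ldots,i_s),$$
where the $s\log_2n$ input bits are padded with zeros. Introduce auxiliary labels $[u,w]$, meaning that the program is in state $w$ after $u$ steps. These labels have frequency zero, so they contribute nothing to (3). The chained list consists of the following rules, in order.

1. For each $i$: if $(1,i)$ appears, insert $[0,w_0]$, where $w_0$ is the initial state.
2. For $u=1,\ldots,T$, let $l$ be the block containing the bit read at step $u$, with $l=1$ for a padding bit. For each $i$ and $w$: if $(l,i)$ and $[u-1,w]$ appear, replace $[u-1,w]$ by the label of the next state.
3. Replace each $[T,w]$ by $E$ if the state $w$ gives the value $-1$, and by blank otherwise.
4. Delete each input label if it appears.

This list has $O(nT)=O(n^{1+\epsilon})$ rules. It satisfies $L_E(A)=\mathbb 1(t=-1)$, so it has all three required properties.

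If $F$ is replaced by a uniformly random function, then with probability $1-o(1)$ the test inputs are distinct and were not seen in training, because $\theta'<s$. Their signs are then independent and uniform. The test therefore distinguishes $F$ from a random function in time $\mathrm{poly}(\lambda)$, which contradicts Assumption B. □
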